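# The Total Cost of Frugal Optimization Is the Area under the Cost–Loss Frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

In hyperparameter optimization (HPO), the price of an evaluation depends on the configuration evaluated. Wu, Wang and Huang showed that their method FLOW² reaches an $\epsilon$-stationary point at $O(d\epsilon^{-2})$ times the cost of a locally optimal configuration, provided that loss is locally monotone in cost. We remove this condition and determine the optimal total cost. A deterministic method that uses the observed costs pays $O(dL\epsilon^{-2}\mathcal A)$, where $\mathcal A$ is the area under a cost–loss frontier. Under the monotonicity condition, this bound is never worse than the earlier one up to a constant factor, and it can be arbitrarily smaller. We prove a matching lower bound against randomized algorithms for every frontier shape of moderate range, in every dimension above an absolute constant. In particular, smooth nonconvex optimization from exact function values needs $\Omega(d\epsilon^{-2})$ evaluations in all these dimensions. This was previously known only for $d\gtrsim\epsilon^{-2}\log(1/\epsilon)$.

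## 1 Introduction

Training a large model can take orders of magnitude longer than training a small one. A tuning method should therefore be judged by what it spends, and not only by how many configurations it tries. Wu, Wang and Huang (2021) formalized this view and proved a total cost guarantee for the randomized direct search FLOW². They left two directions open: weakening the conditions on the cost function, and making use of cost observations. It was also unknown whether their guarantee is the best possible when there are few hyperparameters. This paper addresses all three questions.

### 1.1 Problem formulation

Let $f:\mathbb R^d\to\mathbb R$ be the loss and $g:\mathbb R^d\to(0,\infty)$ the cost. Neither is known in advance. An algorithm $\pi$ that evaluates $x$ pays $g(x)$ and observes $f(x)$ and $g(x)$ exactly. It is given an initial point $x_0$ and must return an evaluated point that is *$\epsilon$-stationary*, meaning $\|\nabla f(x)\|\le\epsilon$. Its total cost $G(\pi)$ is the sum of its payments.

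We write $f^*=\inf f>-\infty$ and $r_0=f(x_0)-f^*$. Given a smoothness constant $L$ and an upper bound $\Delta$ on $r_0$, we put $T=L\Delta/\epsilon^2$.

### 1.2 Contribution

Theorem 3 of Wu et al. bounds the expected cost of FLOW² by $O(dL\epsilon^{-2})\cdot r_0\,g(\tilde x^*)$, where $\tilde x^*$ is a local optimum satisfying a monotonicity condition. The factor $r_0\,g(\tilde x^*)$ is the area of a rectangle: every unit of loss reduction is charged at the final price.

Our upper bound (Theorem 1) replaces this rectangle by the area under a cost–loss frontier and needs no monotonicity. It recovers the earlier bound under the earlier conditions. There are instances outside those conditions on which our method pays $O(d\epsilon^{-2})$ while FLOW² pays $\Omega(d\epsilon^{-3})$.

Our lower bound (Theorem 2) shows that the area is the right quantity, up to an absolute constant. It requires no relation between $d$ and $\epsilon$, and it is new even for constant cost.

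### 1.3 Related work

Cost-aware Bayesian optimization uses costs through an acquisition function (Snoek et al. 2012; Lee et al. 2020; Xie et al. 2024). Hyperband (Li et al. 2017) controls a separate budget variable. We know of no worst-case bound for a general cost function that improves on Wu et al. For constant cost, $O(dT)$ evaluations suffice (Nesterov and Spokoiny 2017; Bergou et al. 2020).

The closest lower bounds for randomized algorithms on $\mathbb R^d$ are the following.

| Work | Oracle | Dimension | Queries |
|---|---|---|---|
| Carmon et al. (2020) | all derivatives | $d\gtrsim T^2\log T$ | $\Omega(T)$ |
| Zhou, Liu and Suzuki (2026) | value and gradient | $d\ge7$ | $\Omega(T)$ |
| Ou, Paudice and Wang (2027) | value and gradient | $d\ge6$ | $\widetilde\Omega(T)$ |
| Xia and Yuan (2026) | value | $d\gtrsim T\log T$ | $\Omega(dT)$ |
| This paper | value | $d\ge d_0$ | $\Omega(dT)$ |

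Peng et al. (2026) prove $\Omega(dT)$ for deterministic algorithms when $T\le d/\log(ed)$. Zhang et al. (2026) treat stochastic values with queries confined to a ball.

Our construction builds on two ideas from this literature. The first is to hide a descending path (Vavasis 1993; Bubeck and Mikulincer 2020) and to nest such paths recursively, as Ou et al. do. The second is to charge $\Omega(d)$ evaluations per stage by hiding a vector in separate coordinates, as Xia and Yuan do. What we add is a composition step that multiplies these charges, reuses its coordinates, and loses only a constant factor over all levels together.

## 2 Method

We describe the method, analyze its convergence and its cost, and then show that its cost is optimal. Proofs are in Appendices A and B.

### 2.1 Cheapest descent search

**Algorithm 1 (CDS).**

*Inputs:* $x_0$, $\epsilon$, $L$, and a probe radius $0<\tau\le\epsilon/(8L\sqrt d)$. Put $\delta=\epsilon/(2L)$.

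For $k=0,1,2,\dots$:

1. Evaluate $x_k$ and $x_k+\tau e_i$ for $i=1,\dots,d$. Let $\hat a$ and $\hat b$ be the forward-difference gradients of $f$ and $g$.
2. If $\|\hat a\|<15\epsilon/16$, return $x_k$.
3. Choose $u_k$ to minimize $\langle\hat b,u\rangle$ subject to $\|u\|\le1$ and $\langle\hat a,u\rangle\le-15\epsilon/16$.
4. Set $x_{k+1}=x_k+\delta u_k$.

**Insights about frugality.** Among the directions that lower the loss fast enough, CDS takes the one that looks cheapest. The cost therefore rises only where the loss cannot safely be lowered for free. Step 3 is a two-dimensional problem in the span of $\hat a$ and $\hat b$.

**Comparison with existing algorithms.** FLOW² never looks at the costs it pays. Step 3 is a derivative-free relative of dynamic barrier gradient descent (Gong et al. 2021; Cao et al. 2025) and of common descent directions (Fliege and Svaiter 2000). Our contribution here is the analysis of the accumulated cost.

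### 2.2 Convergence of CDS

**Condition 1 (Smoothness).** $f$ is $L$-smooth, that is, $\nabla f$ is $L$-Lipschitz.

**Proposition 1.** *Under Condition 1, $f$ strictly decreases along each segment $[x_k,x_{k+1}]$, and $\|\nabla f\|\ge3\epsilon/8$ on it. Each step lowers $f$ by at least $5\epsilon^2/(16L)$. CDS stops and returns an $\epsilon$-stationary point.*

### 2.3 Cost analysis of CDS

**Condition 2 (Lipschitz cost).** $g$ is $U$-Lipschitz.

**Definition 1 (Trade-off points).** A point $p$ is *free* if, for some $H\ge0$, the function $g$ is $H$-smooth on the ball of radius $\epsilon/L$ around $p$, and some unit vector $v$ satisfies
$$\langle\nabla f(p),v\rangle\le-2\epsilon,\qquad\langle\nabla g(p),v\rangle\le-2H\epsilon/L.$$
A point $p$ with $f(p)\le f(x_0)$ is a *trade-off point* if:

- it is not free;
- $\|\nabla f(p)\|\ge\epsilon/3$;
- every neighborhood of $p$ contains a point with strictly lower loss and strictly higher cost.

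For smooth $g$, trade-off points are approximately Pareto critical for the pair $(f,g)$.

**Definition 2 (Frontier and area).** Put $\Phi(c)=r_0$ for $0\le c<g(x_0)$. For $c\ge g(x_0)$, put
$$\Phi(c)=\inf_{g(x_0)\le c'\le c}\ \sup\{f(p)-f^*:\ p\text{ is a trade-off point},\ g(p)=c'\},$$
with $\sup\emptyset=0$. The *area* is $\mathcal A=\int_0^\infty\Phi(c)\,dc\in[0,\infty]$.

The frontier is nonincreasing. It depends on the instance and the accuracy, and it makes no reference to a run of the algorithm.

**Proposition 2 (High cost implies low loss).** *Under Conditions 1 and 2, if $g(x_k)>c$, then $f(x_k)-f^*\le\Phi(c)$.*

**Theorem 1 (Total evaluation cost of CDS).** *Under Conditions 1 and 2, if $x_0$ is not $\epsilon$-stationary, then*
$$G(\mathrm{CDS})\le\frac{15(d+1)L}{\epsilon^2}\,\bigl(\mathcal A+U\tau r_0\bigr).$$
*In particular, $G(\mathrm{CDS})\le30(d+1)L\epsilon^{-2}\mathcal A$ when $\tau\le g(x_0)/U$.*

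**Proof idea.** The path of CDS can cross a cost level upward only at a trade-off point. After it crosses level $c$, at most $\Phi(c)$ of loss remains. Hence only $O(L\Phi(c)/\epsilon^2)$ iterates cost more than $c$, and we integrate over $c$.

Wu et al. need the following further condition, with $\rho$ equal to twice their bound on the change of cost in one step.

**Condition 3 (Local monotonicity).** For a local optimum $\tilde x^*$ and some $\rho>0$: if $g(\tilde x^*)+\rho\ge g(x)>g(y)\ge g(\tilde x^*)$, then $f(x)\ge f(y)$.

**Corollary 1.** *If some level $c\ge g(x_0)$ contains no trade-off point, then $\mathcal A\le r_0c$. In particular, Condition 3 and $g(x_0)\le g(\tilde x^*)$ imply $\mathcal A\le r_0\,g(\tilde x^*)$.*

So Theorem 1 gives the earlier guarantee, and gives it deterministically. The gain can be large. If $\Phi(c)\le r_0(g(x_0)/c)^\alpha$ with $0<\alpha<1$, the bound improves by a factor of order $(g(\tilde x^*)/g(x_0))^\alpha$. If this holds with $\alpha>1$, the bound no longer depends on $g(\tilde x^*)$.

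**Remark 1.** Condition 3 is restrictive. Suppose that $g$ is convex and $g(x_0)<g(\tilde x^*)$, and let $x$ and $y$ both have cost $g(\tilde x^*)$. For small $s>0$, the point $x+s(x-x_0)$ costs slightly more than $y$. Letting $s\to0$ gives $f(x)\ge f(y)$. Thus every configuration that costs as much as $\tilde x^*$ must have the same loss as $\tilde x^*$.

The next two results do not assume Condition 3.

**Corollary 2 (The Pareto curve).** *Suppose that $\nabla g$ is locally Lipschitz and that $\{f\le f(x_0)\}$ is compact. Suppose also that every point of this set at which $f$ and $g$ have no common descent direction is weakly Pareto optimal, as holds when both are convex. Let $P(c)=\min\{f(x)-f^*:g(x)\le c\}$. Then, for every minimizer $x^*$ of $f$,*
$$\limsup_{\epsilon\to0}\mathcal A\le r_0\,g(x_0)+\int_{g(x_0)}^\infty P(c)\,dc\le r_0\max\{g(x_0),g(x^*)\}.$$

**Proposition 3 (Separation).** *For $d\ge2$ and small $\epsilon$, there is an instance with $L=1$, $U=\sqrt2$, $r_0\le4$ and a minimizer of cost $1$, on which CDS pays $O(d\epsilon^{-2})$. On the same instance, FLOW² with the stepsize $O(\epsilon/\sqrt d)$ used in its analysis pays $\Omega(d\epsilon^{-3})$ in expectation.*

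### 2.4 Optimality of CDS

A *profile* is a nonincreasing, left-continuous function $\phi:[0,\infty)\to[0,\Delta]$ that equals $\Delta$ on $[0,c_0]$ and vanishes on $(c_1,\infty)$, where $0<c_0\le c_1$.

**Theorem 2 (Lower bound on the total cost).** *There are absolute constants $\gamma,d_0,T_0>0$ with the following property. Let $d\ge d_0$ and $T=L\Delta/\epsilon^2\ge T_0$, and let $\phi$ be a profile with $c_1/c_0\le T^{1/200}$. Then there is a family of instances on $\mathbb R^d$ that satisfy Conditions 1–3 with a common $U$, and have $r_0\le\Delta$, $c_0\le g\le c_1$ and $\Phi\le\phi$. Any randomized algorithm $\pi$ that returns an $\epsilon$-stationary point with probability at least $1/2$ on each of them satisfies, on one of them,*
$$\mathbb E\,G(\pi)\ge\gamma\,\frac{dL}{\epsilon^2}\int_0^\infty\phi(c)\,dc.$$

Every fixed profile meets the range restriction once $\epsilon$ is small. Taking $c_0=c_1=1$ and using Proposition 1 gives the following.

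**Corollary 3.** *For all $d\ge d_0$ and $T\ge T_0$, the randomized and deterministic complexities of finding an $\epsilon$-stationary point from exact function values are both $\Theta(dT)$.*

For $7\le d<d_0$, the same order follows from the $\Omega(T)$ bound of Zhou, Liu and Suzuki. Our proofs do not use that result.

**Proof idea.** Finding a hidden unit vector takes $\Omega(d)$ evaluations and lowers the loss by a constant. We chain $n$ independent copies of a hard function and separate them by walls. Each wall has a small hole, whose location becomes visible only at the bottom of the preceding copy. The walls live on a much larger spatial scale than the copies. They therefore add almost no curvature, and they can reuse coordinates that the copies use only on a small scale. After iterating, each unit of loss reduction takes $\Omega(d)$ evaluations at about that loss. We then make $g$ a nonincreasing function of $f$.

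### 2.5 Discussions

**(1) Information used.** CDS needs $L$ and exact values of loss and cost, whereas FLOW² only compares losses. **(2) Nonsmooth costs.** Theorem 1 holds for every Lipschitz cost. Points near a kink of $g$ are never free, which can enlarge $\mathcal A$. **(3) Scope of optimality.** Theorem 2 is a worst-case statement over instances with a given bound on the frontier. Its constants $d_0$ and $T_0$ are very large, and we have not optimized them. **(4) Experiments.** The results are theoretical, and we report no experiments.

## 3 Conclusion and Future Work

Within the range of Theorem 2, the optimal total cost of reaching stationarity is of order $dL\epsilon^{-2}$ times the area under the cost–loss frontier. Attaining it requires no monotonicity between cost and loss. Noisy observations, discrete hyperparameters, and lower bounds for frontiers of wider range remain open.

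## A More Details about the Analysis of CDS

**Proof of Proposition 1.** Smoothness gives $\|\hat a-\nabla f(x_k)\|\le L\tau\sqrt d/2\le\epsilon/16$. Hence a returned point is $\epsilon$-stationary. If CDS does not return, Step 3 is feasible, and for $0\le s\le\delta$,
$$\langle\nabla f(x_k+su_k),u_k\rangle\le-\tfrac78\epsilon+Ls\le-\tfrac38\epsilon.$$
Integrating gives a decrease of at least $\frac78\epsilon\delta-\frac12L\delta^2=5\epsilon^2/(16L)$. Since $f$ is bounded below, CDS stops. ∎

**Proof of Proposition 2.** We first show that if a point $p$ of the segment $[x_i,x_{i+1}]$ is free, then $g$ is nonincreasing along that segment.

Let $H$ and $v$ be as in Definition 1. Since $\|\hat a-\nabla f(p)\|\le\epsilon/16+L\delta=9\epsilon/16$, the vector $v$ is feasible in Step 3. The segment and the probes lie within $2\delta=\epsilon/L$ of $p$. So every $p'$ on the segment satisfies
$$\|\hat b-\nabla g(p')\|\le H\tau\sqrt d/2+H\delta\le\tfrac98H\delta.$$
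Using $\langle\nabla g(p),v\rangle\le-4H\delta$, we obtain
$$\langle\nabla g(p'),u_i\rangle\le\langle\hat b,v\rangle+\tfrac98H\delta\le\langle\nabla g(p),v\rangle+\tfrac94H\delta\le0.$$

Now let $g(x_k)>c$. The claim is immediate if $c<g(x_0)$. Otherwise fix $c'\in[g(x_0),c]$, and let $p$ be the last point of cost $c'$ on the polygonal path from $x_0$ to $x_k$. All later points of the path have higher cost and lower loss than $p$. By the first part, $p$ is not free. By Proposition 1, it is therefore a trade-off point, and $f(x_k)\le f(p)$. Take the infimum over $c'$. ∎

**Proof of Theorem 1.** Let $x_K$ be the returned point, so $K\ge1$. Every iterate lies on a segment of the path, so Proposition 1 gives
$$f(x_k)-f^*\ge\frac{\|\nabla f(x_k)\|^2}{2L}\ge\frac{\epsilon^2}{15L}.$$
Consecutive losses also differ by at least $\epsilon^2/(15L)$. Hence, for every $s\ge0$, at most $15Ls/\epsilon^2$ iterates have $f(x_k)-f^*\le s$. In particular, $K+1\le15Lr_0/\epsilon^2$. By Proposition 2,
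$$\sum_{k=0}^Kg(x_k)=\int_0^\infty\#\{k:g(x_k)>c\}\,dc\le\frac{15L}{\epsilon^2}\mathcal A.$$
Iteration $k$ costs at most $(d+1)(g(x_k)+U\tau)$, which gives the first bound. The second follows from $\mathcal A\ge r_0\,g(x_0)$. ∎

**Proof of Corollary 1.** We have $\Phi\le r_0$ everywhere and $\Phi=0$ on $[c,\infty)$. Under Condition 3, a point of cost $g(\tilde x^*)$ has no nearby point of higher cost and lower loss, so it is not a trade-off point. ∎

**Proof of Corollary 2.** Fix $c>g(x_0)$. Let $p_i$ be trade-off points of cost $c$ for accuracies $\epsilon_i\to0$. By compactness, we may assume that $p_i\to p$. If $f$ and $g$ had a common descent direction at $p$, then $p_i$ would be free for large $i$. So $p$ is weakly Pareto optimal, which gives $f(p)-f^*\le P(c')$ for all $c'\in[g(x_0),c)$.

Thus $\limsup_{\epsilon\to0}\Phi(c)\le P(c)$ at every continuity point of the monotone function $P$. Moreover, $\Phi\le r_0$, and $\Phi$ vanishes above the maximum of $g$ on $\{f\le f(x_0)\}$. The reverse Fatou lemma gives the first inequality. The second holds because $P\le r_0$ on the range of integration and $P(c)=0$ for $c\ge g(x^*)$. ∎

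**Proof of Proposition 3.** Write $s,s'$ for the first two coordinates, and let $x_0=0$ and $R=1/\epsilon$. Let $f$ depend only on $s$, with derivative $-\min\{3\epsilon,(R+3\epsilon-s)_+\}$. Let
$$g=1+\min\{(s+s')_+,2R\}.$$
The point with $(s,s')=(2R,-2R)$ is a minimizer of cost $1$.

Every point with $g=2$ and $s\le R$ is free, with $H=0$ and $v=(e_1-e_2)/\sqrt2$. So $\Phi(c)\le9\epsilon^2/2$ for $c\ge2$. Also $\Phi(c)=0$ for $c>1+2R$. Hence $\mathcal A=O(1)$, and Theorem 1 gives the bound for CDS.

FLOW² draws a uniform unit vector $u$ and moves by $\pm\delta'u$ if this lowers the loss. While $s\le R$, each iteration raises $s$ by $\delta'|u_1|$, whose mean is at most $\delta'/\sqrt d$. By Wald's identity, the expected number of iterates with $s\in[R/3,2R/3]$ is $\Omega(R\sqrt d/\delta')=\Omega(d\epsilon^{-2})$. The law of the run is invariant under $s'\mapsto-s'$. So, in expectation, at least half of these iterates have $s'\ge0$ and cost at least $R/3$. ∎

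## B More Details about the Lower Bound

Notation in this appendix is local. All constants in $O(\cdot)$ are absolute. We fix a sufficiently large absolute constant $D_*$, so that every $n_\ell$ below is large.

### B.1 Facts and definitions

**Fact 1 (Soft maximum; cf. Martins and Astudillo 2016).** For $a\in\mathbb R^\nu$ and $\mu>0$, let
$$M_\mu(a)=\tfrac\mu2+\max_p\bigl(\langle p,a\rangle-\tfrac\mu2\|p\|^2\bigr),$$
where $p$ ranges over probability vectors. Then $\max a\le M_\mu(a)\le\max a+\mu/2$, and adding an entry cannot decrease $M_\mu$. The gradient is the projection of $a/\mu$ onto the simplex.

Call an entry *active* if it exceeds $\max a-\mu$. Inactive entries have weight zero, and deleting them changes neither the value nor the other weights.

If the entries are $\Lambda$-Lipschitz, $\beta$-smooth functions, then their soft maximum is $\Lambda$-Lipschitz and $(\beta+\nu\Lambda^2/\mu)$-smooth, because projections are nonexpansive. The soft minimum $m_\mu(a)=-M_\mu(-a)$ has the symmetric properties.

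**Fact 2 (Smoothed distance).** Let $\mathrm{hub}_\sigma(u)=\int_0^u\min\{v,\sigma\}\,dv$. Let $u(x)$ be the distance from $x$ to a closed convex set, and let $\mathbf n$ be the unit vector pointing from the projection of $x$ to $x$. We put $\mathbf n=0$ inside the set. Then $\mathrm{hub}_\sigma(u(x))$ is the Moreau envelope of $\sigma u$. It is $\sigma$-Lipschitz and $1$-smooth, with gradient $\min\{u,\sigma\}\mathbf n$.

We also use $\varrho(z)=\|z\|^2/(1+\|z\|^2)$. Its first two derivatives are bounded by absolute constants, and $\|\nabla\varrho(z)\|\ge\|z\|/400$ for $\|z\|\le5$.

**Scales.** Start from $T/32$ and repeatedly replace $D$ by $D/\lfloor D^{1/101}\rfloor$ until the value drops below $D_*$. Read backward, this gives $D_0<\dots<D_m=T/32$ with $m\ge1$ and
$$D_\ell=n_\ell D_{\ell-1},\qquad n_\ell=\lfloor D_\ell^{1/101}\rfloor,\qquad D_\ell^{100/101}\le D_{\ell-1}\le D_\ell^{101/102}.$$
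The $n_\ell$ are nondecreasing and grow doubly exponentially, so we may assume $\sum_\ell1/n_\ell\le1/20$.

**Registers.** Put $k=110+\lceil\log_2d\rceil$. Split the coordinates of $\mathbb R^d$ into a *base register* of dimension $q$ and 300 *blocks*. Each block consists of three registers, of dimensions $1$, $k$ and $k$. For $d\ge d_0$ we have $q\ge d/2$. Level $\ell\ge1$ *uses* block $\ell\bmod300$.

At level $\ell$, each register has a radius:

- The base register has radius $D_0^{2/3}$.
- A block last used at level $i\le\ell$ has radii $(7n_i,2,2)\cdot D_{i-1}^{2/3}$.
- An unused block has all radii equal to $n_i$, where $i$ is the first level that will use it. If there is no such level, its radii are $1$.

Let $\mathcal K_\ell$ be the product of the centered balls with these radii. Finally, set
$$\theta_0=\tfrac1{50},\quad\beta_0=1,\quad N_0=\tfrac q6,\qquad\theta_\ell=\tfrac1{n_\ell},\quad\beta_\ell=\beta_{\ell-1}+\tfrac4{n_\ell},\quad N_\ell=(n_\ell-10)N_{\ell-1}.$$
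Then $\beta_\ell\le2$, and
$$\frac{d\,D_\ell}{24D_*}\le N_\ell\le d\,D_\ell.\tag{1}$$

**Definition 3.** A *maze of level $\ell$* is a random pair $(h,\bar h)$ of functions on $\mathbb R^d$ with the following properties. Here $D=D_\ell$ and $\theta=\theta_\ell$, and (M1)–(M4) hold for every realization.

- **(M1)** $\bar h\le h\le\min\{0,\bar h+2\theta D\}$. Near every point with $h\le-(1-5\theta)D$, we have $h=\bar h$. The function $\bar h$ depends only on the block used at level $\ell$, or on the base register if $\ell=0$.
- **(M2)** Both functions are $\beta_\ell$-smooth and $D^{2/5}$-Lipschitz. They are $D_i^{2/5}$-Lipschitz in a block last used at level $i$, and they do not depend on unused blocks.
- **(M3)** In a register with value $z$ and radius $\sigma$, the partial gradient of either function lies in the convex cone $\{\lambda(z-a):\lambda\ge0,\ \|a\|\le\sigma\}$.
- **(M4)** On $2\mathcal K_\ell$, we have $\|\nabla h\|\ge1$ wherever $h\ge-D$, and $\|\nabla\bar h\|\ge D^{1/5}$ wherever $\bar h\ge-D$.
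- **(M5)** Any algorithm that makes a random number $Q$ of value queries to $h$ queries a point with $h\le-(1-5\theta)D$ with probability at most $\mathbb EQ/N_\ell$.

The algorithm in (M5) has no access to $\bar h$.

### B.2 Technical lemmas

**Lemma 1.** *A maze of level $0$ exists.*

*Proof.* Let $y$ be the base register divided by $D_0^{2/3}$, and let $v$ be uniform on the unit sphere of $\mathbb R^q$. Put
$$h=\bar h=\tfrac54D_0\bigl(\varrho(y-v)-1\bigr).$$
Properties (M1)–(M3) are immediate. On $2\mathcal K_0$, the inequality $h\ge-D_0$ gives $1/2\le\|y-v\|\le3$. Hence $\|\nabla h\|\ge D_0^{1/3}/800$, which proves (M4).

The answer to a query is determined by $y$ and $\langle v,y\rangle$. We may therefore let the $i$th query, for $i\le q/2$, reveal $\langle v,u_i\rangle$. Here $u_1,u_2,\dots$ are adaptively chosen orthonormal vectors, and the first $i$ of them span a space containing the first $i$ values of $y$.

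Given the past, the component of $v$ orthogonal to $u_1,\dots,u_{i-1}$ is rotationally symmetric. So $\langle v,u_i\rangle^2$ has conditional mean at most $2/q$. A successful query has $\|y-v\|^2\le7/18$. Hence success with $Q\le q/2$ forces $\sum_{i\le Q}\langle v,u_i\rangle^2\ge1/2$. By Markov's inequality, the success probability is at most
$$\Pr[Q>q/2]+4\,\mathbb EQ/q\le6\,\mathbb EQ/q.\qquad∎$$

**The inductive construction.** Suppose that a maze of level $\ell-1$ exists. Write
$$D=D_{\ell-1},\quad\theta=\theta_{\ell-1},\quad N=N_{\ell-1},\quad n=n_\ell,\quad\omega=D^{2/3},\quad\mu=n^{-3}.$$
Then $\theta\ge1/n$ and $n^{100}\le D\le n^{101}$.

Call the block used at level $\ell$ the *current block*. Its *old radii* are its radii at level $\ell-1$. Since $(101/102)^{299}<1/10$ and $\frac23(100/101)^{300}>1/100$, we have:

**(R)** The old radii lie in $[n,D^{1/10}]$, and a maze of level $\ell-1$ is $D^{1/10}$-Lipschitz in the current block.

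Write the current block of $x$ as $\omega X$, where $X=(t,z_0,z_1)$. Indices of $z$ are read modulo $2$. Draw the following independently:

- *keys* $a_0,\dots,a_{n-1}$, uniform in the unit ball of $\mathbb R^k$;
- mazes $(h_j,\bar h_j)$ of level $\ell-1$, for $0\le j\le n-10$.

Fix a nondecreasing $C^2$ function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put
$$s_j=t-6j,\qquad\varrho_j=\varrho(z_j-a_j),\qquad\chi=n\arctan(t/n).$$
Then $|\chi|\le2n$, and $\chi'\ge1/200$ for $|t|\le14n$. Define
$$\begin{aligned}
\text{guides}\quad&A_j=-j-3+\varrho_j/(4n)-2n\,\psi(s_j-4)-\chi/n^3&&(0\le j<n),\\
\text{funnels}\quad&V_j=n^3\varrho_j-2n-n^3\psi(s_j-9)-\chi/n^3&&(0\le j<n),\\
\text{ramps}\quad&R_j=4n(s_j-1)-2n&&(0\le j\le n),\\
\text{caps}\quad&C_j=-1+(j+\chi)/n^2&&(0\le j\le n).
\end{aligned}$$
The *walls* are $W_j=m_\mu(R_j,C_j,V_j)$ for $j<n$, and $W_n=m_\mu(R_n,C_n)$.

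We next place the inner mazes. Let $\xi_j$ be the point with $t=6j$, $z_{j-1}=a_{j-1}$ and $z_j=0$, where $a_{-1}=0$. Let $x^j$ be $x$ with its current block replaced by $\omega(X-\xi_j)$. Let $u_j$ be the distance from $\omega(X-\xi_j)$ to the product of the balls with the old radii.

With $\sigma=D^{1/3}/n^2$, put
$$\kappa(u)=\tfrac1n\bigl[\mathrm{hub}_\sigma(u)-\mathrm{hub}_\sigma((u-30n\omega)_+)\bigr].$$
This function is nondecreasing, and $0\le\kappa\le30D/n^2\le D/(4n)$. For $u\le30n\omega$, we have $\kappa'(u)=\min\{u/n,D^{1/3}/n^3\}$. Both $u_j$ and $(u_j-30n\omega)_+$ are distances to convex sets, so $\kappa(u_j)$ is $(2/n)$-smooth in $x$ by Fact 2.

For $0\le j\le n-10$, write $\psi_j=\psi(s_j-2)$ and define the *floor*
$$E_j=\frac{(1-\psi_j)\,h_j(x^j)+\psi_j\,\bigl(\bar h_j(x^j)+2\theta D\bigr)+\kappa(u_j)}{D}-j-2-4\theta-2n\,\psi(s_j-3).$$

The *skeleton pieces* are the guides, the walls and the constant $-n-3$. The *pieces* are the skeleton pieces and the floors. Put
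$$S=M_\mu(\text{skeleton pieces}),\qquad F=M_\mu(\text{all pieces}),\qquad\bar h'=DS,\qquad h'=DF.$$
We show that $(h',\bar h')$ is a maze of level $\ell$.

*Stage $j$* is the region $-2\le s_j<4$, except that stage $0$ is all of $t<4$. A point *hits* $a_j$ if $\|z_j-a_j\|<2/n$, and *misses* it otherwise. The definitions give four observations.

- **(O1)** A piece that is at most $-n-4$ is inactive. This applies to $A_j$ if $s_j\ge5$, to $E_j$ if $s_j\ge4$, and to $W_j$ if $s_j\le1$. It also applies to $W_j$ if $j<n$ and $s_j\ge10$.
- **(O2)** We always have $E_j\le-j-2-1/n$ and $A_j\le-j-3+1/(3n)$. If $s_j\le4$, then $A_j\ge-j-3-1/(3n)$, so all guides and floors of index above $j$ are inactive. Hence $E_j$ can be active only in stage $j$.
- **(O3)** If $s_j\le3$ and $h_j(x^j)>-(1-5\theta)D$, then (M1) gives $E_j>-j-3+\theta$. So $A_j$ is inactive in $F$.
- **(O4)** Suppose that $j=n$, or that $a_j$ is missed and $s_j\le9$. In the latter case $V_j\ge n-1$. In both cases $W_j=m_\mu(R_j,C_j)$, and this equals $C_j$ if $s_j\ge2$.

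**Lemma 2.** *The pair $(h',\bar h')$ satisfies (M1)–(M3). The cone condition of (M3) holds for each active piece separately.*

*Proof.* **(M1).** All pieces are at most $-1+3/n$, so $S\le F\le0$. If no floor is active, then $F=S$. If $E_j$ is active, (O2) gives $F\le S+2$ and $F>-j-4\ge-(n-6)$. So $F=S$ on the open set $\{F<-(n-6)\}$, which contains $\{F\le-(n-5)\}$. Finally, $S$ depends only on $X$.

**(M2).** Multiply each function by $D$ and regard it as a function of $x$. The soft maxima and minima then have parameter $D\mu$.

Guides, funnels, ramps and caps are $O(n^3D^{1/3})$-Lipschitz and $O(n^3D^{-1/3})$-smooth. By Fact 1, walls have the same Lipschitz bound and are $O(n^9D^{-1/3})$-smooth. By the product rule, floors are $2D^{2/5}$-Lipschitz, with smoothness constant at most
$$\beta_{\ell-1}+2/n+O(D^{2/5}/\omega+nD/\omega^2)\le\beta_{\ell-1}+3/n.$$
There are fewer than $4n$ pieces, so the outer soft maximum adds at most $16n^4D^{-1/5}\le1/n$. Also $2D^{2/5}\le(nD)^{2/5}$.

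In any other block, the gradient is a combination of gradients of the $h_j$ and $\bar h_j$, with nonnegative weights of sum at most one. So the bounds for those blocks are inherited.

**(M3).** The same remark handles all registers outside the current block. In $z_0$ or $z_1$, the gradient of each piece is a nonnegative combination of vectors $z_i-a$ with $\|a\|\le2$. For floors, this follows from the old (M3), from (R), and from $\|a_{j-1}\|\le1$.

In $t$, there is nothing to prove when $|t|<7n$. If $t\le-7n$, only $A_0$ and $E_0$ can be active, and both are nonincreasing in $t$ there. If $t\ge7n$, the only active piece is $W_n=C_n$, which is increasing. ∎

Call a ramp, cap or funnel *active* if it is active in the soft minimum that defines an active wall. Its value is then within $2\mu$ of the largest piece. The gradient of an active wall is a convex combination of the gradients of its active constituents.

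**Lemma 3.** *Suppose that $x\in2\mathcal K_\ell$ and $S\ge-n-1/2$. Then there is a velocity $w$ for $X$, with $\|w\|\le2n^8$, along which every active piece of $S$ has derivative at most $-1$.*

*Proof.* We have $|t|\le14n$ and $\|z_j-a_j\|\le5$. All active pieces exceed $-n-1$, so the constant piece is inactive. If no ramp or cap is active, take $w=200n^3e_t$.

Suppose now that a ramp or cap is active. We claim that if $A_j$ is active, then so is $W_j$. Since $A_j<-2$, no cap is active. So some ramp $R_l$ is active, which forces $1<s_l<2$. Now (O1) excludes $j<l$, and (O2) excludes $j>l$. This proves the claim.

If $W_j$ is active and $j<n$, then $1<s_j<10$ by (O1). Moreover $V_j\ge W_j>-n-1$, which gives
$$\|z_j-a_j\|\ge1/(2n).\tag{2}$$
At most one index of each parity satisfies $1<s_j<10$. For each active $W_j$ with $j<n$, move $z_j$ toward $a_j$ at speed $n^8$. Move $t$ at velocity $-200n^2$.

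Ramps and caps then decrease at rate at least $1$. An active guide or funnel gains $O(n^5)$ from the motion of $t$. By (2), it loses at least $n^6/3200$ from the motion of its register. ∎

**Lemma 4.** *The pair $(h',\bar h')$ satisfies (M4).*

*Proof.* Let $x\in2\mathcal K_\ell$. If $S\ge-n$, Lemma 3 gives
$$\|\nabla\bar h'\|\ge D^{1/3}/(2n^8)\ge(nD)^{1/5}.$$
This also proves the claim for $h'$ when no floor is active.

Suppose that $F\ge-n$ and that $E_j$ is active. Then $x$ is in stage $j$, and no other floor is active. By (O2) and (M1),
$$-j-3-\tfrac1{3n}-\mu<E_j\le\bar h_j(x^j)/D+\tfrac1{4n}-j-2-2\theta.$$
Hence $\bar h_j(x^j)\ge-D$. Since $\bar h_j$ does not depend on the current block, the old (M4) gives $\|\nabla\bar h_j(x^j)\|\ge D^{1/5}$.

*Case A: $s_j\ge3$, or $h_j(x^j)\le-(1-5\theta)D$.* Outside the current block, the gradient of $E_j$ is $\nabla\bar h_j/D$. In the second alternative this uses (M1). Also $\|\nabla_XE_j\|=O(n)$.

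If a skeleton piece is active in $F$, then it is active in $S$, and $S\ge-n-1/2$. In that event, move $X$ as in Lemma 3. Otherwise keep $X$ fixed. Move the other coordinates with velocity $-n^{10}D\,\nabla\bar h_j/\|\nabla\bar h_j\|^2$.

The derivative of $E_j$ is $O(n^9)-n^{10}\le-1$. So all active pieces decrease at rate at least $1$, and $h'$ decreases at rate at least $D$. The speed of $x$ is at most $2n^8\omega+n^{10}D^{4/5}\le D$. Hence $\|\nabla h'\|\ge1$.

*Case B: $s_j<3$ and $h_j(x^j)>-(1-5\theta)D$.* No cap is active, because the active floor is below $-2$. By (O1)–(O3), the only other functions that can be active are:

- $A_{j-1}$, and only if $s_j<-1$;
- $V_{j-1}$;
- $R_j$ and $V_j$, and only if $s_j>1$.

Functions of index $-1$ are absent. An active funnel satisfies (2), and its $t$-derivative is $-\chi'/n^3$ because $s_{j-1}<9$.

We have $u_j\le30n\omega$. If $\|X-\xi_j\|\ge1/(2n)$, then (R) and the formula for $\kappa'$ give
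$$\nabla_XE_j=n^{-3}\frac{X-\xi_j}{\|X-\xi_j\|}+\zeta e_t+O(n^{-20}).\tag{3}$$
The term $\zeta$ comes from differentiating $\psi_j$. It is nonnegative by (M1), and it vanishes for $s_j\le2$. Note also that $\|X-\xi_j\|^2\le s_j^2+50$. We choose a velocity $w$ for $X$ in three subcases.

1. If $s_j<-1$, take $w=e_t$. By (3), the floor decreases at rate at least $n^{-3}/9$. Both $A_{j-1}$ and $V_{j-1}$ decrease at rate at least $n^{-3}/200$.
2. If $s_j>1$, move $t$ at velocity $-1$, and move the register of each active funnel toward its key at speed $1/n$. The floor decreases at rate at least $n^{-3}/9$. The ramp and the active funnels decrease at rate $\Omega(n)$.
3. If $|s_j|\le1$ and $V_{j-1}$ is active, move $z_{j-1}$ toward $a_{j-1}$ at unit speed. By (2) and (3), the floor decreases at rate at least $n^{-4}/17$. The funnel decreases at rate $\Omega(n^2)$.

In each subcase $\|w\|\le2$, so $\|\nabla h'\|\ge D^{1/3}n^{-5}\ge1$.

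In the remaining subcase, $|s_j|\le1$ and $E_j$ is the only active piece. Then
$$\nabla h'=\nabla h_j(x^j)+\kappa'(u_j)\,\mathbf n.$$
The two summands have nonnegative inner product by the old (M3). If $x^j\in2\mathcal K_{\ell-1}$, the first has norm at least $1$ by the old (M4). Otherwise $u_j\ge n$ by (R), and the second has norm at least $1$. ∎

The last lemma allows one extra piece, which is needed in Section B.3. Let $Z$ be a deterministic function of $x$, and let $F_Z$ be the soft maximum of $Z$ and all the pieces. A piece that is inactive in $F$ is also inactive in $F_Z$. Taking $Z=-2n$ gives $F_Z=F$.

**Lemma 5.** *Consider an algorithm that makes $Q$ value queries to $F_Z$. Let $P$ be the probability that some answer is at most $-(n-5)$. Each query can be charged to at most one index $j\in\{0,\dots,n-10\}$ so that:*

1. *a query charged to $j$ has $F_Z\le-j-1$;*
2. *for every $j$, the number $Q_j$ of queries charged to $j$ satisfies*
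$$NP\le\mathbb EQ_j+n^{-3}\,\mathbb EQ.\tag{4}$$

*In particular, $h'$ satisfies (M5).*

*Proof.* We keep a counter $J$, initially $0$, and classify each query as follows.

- It is *lucky* if it hits some $a_i$ with $i\ge J$.
- It is *exposed* if it is not lucky, lies in stage $J$, has $s_J<2$, and has $Z$ and all walls at most $-J-3/2$.
- It *solves* stage $J$ if it is exposed and $h_J(x^J)\le-(1-5\theta)D$.

An exposed query is charged to $J$. After a solving query, $J$ increases by one. The bookkeeping stops at the first lucky query, or when $J=n-9$. At an exposed query, (O1) and (O2) show that all guides and floors are also below $-J-3/2$. This proves item 1.

*What a query reveals.* Consider a query that is not lucky, made while $J\le n-10$.

(a) Suppose $s_J\ge2$. Let $i\le n$ be the largest index with $s_i\ge2$, so $i\ge J$. By (O4), $W_i=C_i$. This makes all guides, all floors and all earlier walls inactive. Each later wall equals $m_\mu(R_l,C_l)$. So the answer involves no key and no maze, and it exceeds $-2$.

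(b) Suppose $s_J<2$. Each wall of index $l\ge J$ equals $m_\mu(R_l,C_l)$. Guides and floors of index above $J$ are inactive by (O2). Among the remaining pieces, only $A_J$ involves a key of index at least $J$. Only $E_J$ involves a maze of index at least $J$, and it does so only through $h_J(x^J)$.

If the query is not exposed, then $A_J$ and $E_J$ are both inactive, because of $A_{J-1}$, a wall or $Z$. If it is exposed but does not solve stage $J$, then $A_J$ is inactive by (O3). In every event the answer is at least $A_J>-(n-6)$.

Consequently, success requires either a lucky query or the solution of every stage $j\le n-10$.

*Lucky queries are rare.* Put $p=(2/n)^k$. Condition on the seed of the algorithm, on all the mazes, and on a history of $i-1$ queries that were not lucky and left the counter at $J\le n-10$. Condition also on $a_0,\dots,a_{J-1}$.

All these queries miss $a_J,\dots,a_{n-1}$. Replace these keys by any other values that the queries miss. By (a), (b) and induction over the queries, no answer and no classification changes. So each of these keys is conditionally uniform on the unit ball with at most $i-1$ balls of radius $2/n$ removed.

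For $i\le1/(2p)$, the next query is therefore lucky with conditional probability at most $2np$. It follows that
$$\Pr[\text{a lucky query}]\le2np\,\mathbb EQ+\Pr[Q>1/(2p)]\le4np\,\mathbb EQ\le\frac{\mathbb EQ}{n^3N}.$$
The last step uses $N\le dn^{101}$ and $(n/2)^k\ge4dn^{105}$.

*Solving a stage is expensive.* Fix $j$. An algorithm with oracle access to $h_j$ can draw all the keys and all the other mazes itself. It can then simulate the run until a query is lucky or stage $j$ is solved. By (a) and (b), it needs one query to $h_j$ for each query charged to $j$, and it never needs $\bar h_j$.

By the old (M5), stage $j$ is solved with probability at most $\mathbb EQ_j/N$. Adding the probability of a lucky query gives (4).

Finally, take $Z=-2n$ and average (4) over the $n-9$ indices. This gives
$$P\le\frac{\mathbb EQ}{N}\Bigl(\frac1{n-9}+\frac1{n^3}\Bigr)\le\frac{\mathbb EQ}{(n-10)N},$$
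which is (M5) at level $\ell$. ∎

By induction, mazes of all levels up to $m$ exist.

### B.3 Full proof of Theorem 2

We use the construction and notation of level $\ell=m$, so that $nD=T/32$.

*The loss.* Let $u=\mathrm{dist}(x,\mathcal K_m)$, and put
$$Z=\mathrm{hub}_{D^{1/3}}(u)/D-2n,\qquad\hat f=DF_Z+\mathrm{hub}_1(u).$$
The function $DZ$ is $D^{1/3}$-Lipschitz and $1$-smooth. So the estimate in Lemma 2 shows that $\hat f$ is $4$-smooth and Lipschitz, uniformly over realizations. It is also coercive, and it satisfies $\hat f\ge-(n+3)D$ and $\hat f(0)\le0$.

By Lemma 2, every active piece has nonnegative derivative along the outward direction $\mathbf n$ of $\mathcal K_m$. So does $Z$. Hence $\|\nabla\hat f\|\ge1$ when $u\ge1$.

When $u<1$, the piece $Z$ is inactive, $x\in2\mathcal K_m$, and
$$\|\nabla\hat f\|=\|\nabla h'+u\mathbf n\|\ge\|\nabla h'\|.$$
By (M4), we conclude that
$$\|\nabla\hat f(x)\|<1\quad\Longrightarrow\quad F_Z(x)<-n.\tag{5}$$

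Set $x_0=0$, and define
$$f(x)=\frac{16\epsilon^2}{L}\Bigl(\hat f\Bigl(\frac{Lx}{8\epsilon}\Bigr)+(n+3)D\Bigr),\qquad\eta=\frac{16\epsilon^2D}{L}=\frac{\Delta}{2n}.$$
Then $f$ is $L$-smooth and nonnegative, and $f(x_0)\le(n+3)\eta\le\Delta$. An $\epsilon$-stationary point of $f$ corresponds to a point with $\|\nabla\hat f\|\le1/2$.

*The cost.* For $s>0$, let
$$\Gamma_0(s)=\sup\{c:\phi(c)\ge\min\{s,\Delta\}\}\in[c_0,c_1].$$
This function is nonincreasing, and
$$I:=\int_0^\infty\phi=\int_0^\Delta\Gamma_0\ge c_0\Delta.$$
Let $\Gamma(s)$ be the average of $\Gamma_0(s+v)$ against a fixed smooth density supported in $0<v<\eta$. Put $g=\Gamma\circ f$.

Then $g$ is Lipschitz, with a constant independent of the realization, and $c_0\le g\le c_1$. Condition 3 holds with $\tilde x^*$ a global minimizer, because no point costs more than $\tilde x^*$.

If $0<f(x)\le\Delta$ and $g(x)\ge c$, then $\Gamma_0(f(x))\ge c$. Left continuity of $\phi$ gives $f(x)\le\phi(c)$. Applying this to $x_0$ and to the trade-off points, and using $f^*\ge0$, yields $\Phi\le\phi$.

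*The total cost.* Since $\Gamma$ is deterministic, evaluating $(f,g)$ amounts to one query to $F_Z$. Run $\pi$ on the random instance. By (5), Lemma 5 applies with $P\ge1/2$.

A query charged to $j$ has $Z\le F_Z\le-j-1$. The bound on $Z$ implies $u\le2nD^{2/3}+D^{1/3}\le D$. Hence $\hat f\le-jD$, that is, $f\le(n+3-j)\eta$. The query therefore costs at least
$$w_j:=\Gamma_0\bigl((n+4-j)\eta\bigr).$$

For $T\ge T_0$, we have $c_1/c_0\le T^{1/200}\le n/28$. Multiply (4) by $w_j$ and sum over $j$. Since $G(\pi)\ge\sum_jw_jQ_j$ and $G(\pi)\ge c_0Q$,
$$\frac N2\sum_jw_j\le\mathbb E\sum_jw_jQ_j+\frac{c_1}{n^2}\,\mathbb EQ\le2\,\mathbb E\,G(\pi).$$
Since $\Gamma_0$ is nonincreasing,
$$\eta\sum_{j=0}^{n-10}w_j\ge\int_{14\eta}^{\Delta/2}\Gamma_0\ge\frac I2-\frac{7c_1\Delta}{n}\ge\frac I4.$$
Combining these inequalities with (1) gives
$$\mathbb E\,G(\pi)\ge\frac{NI}{16\eta}=\frac ND\cdot\frac{LI}{256\,\epsilon^2}\ge\frac{1}{6144\,D_*}\cdot\frac{dL}{\epsilon^2}\int_0^\infty\phi(c)\,dc.$$
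The expectation includes the random choice of the instance, so the bound holds for at least one realization. ∎
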